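# LOCAL MINIMA OF THE MULTIPLICATIVE BARRIER FUNCTION BELOW THE CONVEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the linear programming problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

where $f,g_1,\dots,g_m$ are affine functions on $\mathbb R^n$. Redundant constraints are allowed. Put

$$X=\{x\mid g_i(x)\ge0\text{ for all }i\},\qquad \operatorname{Int}X=\{x\mid g_i(x)>0\text{ for all }i\},$$

and let $\mu^*$ be the optimum value. Throughout we suppose that a) $\operatorname{Int}X\ne\emptyset$; b) $X$ is bounded; c) a number $\mu<\mu^*$ is given.

Dumitru and Luban [3] associate with (1), and with smooth convex programs in general, the function

$$\Phi(x)=(f(x)-\mu)^p\Big/\Big(\prod_{i=1}^m g_i(x)\Big)^q,\qquad x\in\operatorname{Int}X,\quad p,q>0. \tag{2}$$

For $p>1+mq$ they prove that $\Phi$ is strictly convex and has a unique minimizer, which is the next iterate of their algorithm. In their conclusion they single out this restriction on $p$ as the main difference from Huard's method of centres [7]. We ask what happens when the restriction is dropped. *How many local minima can $\Phi$ have, and can the lowest one still be found?*

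Replacing $\Phi$ by $\Phi^{1/q}$ and $f$ by $f-\mu$, we take $q=1$ and $\mu=0$ from now on. Thus $p$ stands for $p/q$, and $f>0$ on $X$.

The function with $p=m+1$ is due to Iri and Imai [9], and the convexity of such functions was studied further by Imai [8]. For products of positive powers of affine functions, Varchenko [16] showed that each bounded region contains exactly one stationary point. In $1/\Phi$ a single exponent is negative. Problems with a single nonconvex direction can be NP-hard, as Pardalos and Vavasis [13] and Matsui [11] proved for quadratic objectives over polytopes. In (2), however, there is an additional restriction: all stationary points lie on the central path, which can be followed in polynomial time. De Loera, Sturmfels and Vinzant [2] bounded the algebraic degree of this path. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that it can make exponentially many turns, using doubly exponential coefficients. We know of no earlier exponential lower bound for the number of local minima of (2), and of no hardness result for it.

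Call a family of local minimizers *$\varepsilon$-separated* if, on every path in $\operatorname{Int}X$ joining two of them, $\log\Phi$ somewhere exceeds its values at both ends by at least $\varepsilon$. Under a)–c) we prove the following.

- The stationary point is unique for all problems with $m$ constraints exactly when $p\le1$ or $p\ge m-1$. There are never more than $2^m$ stationary points (Propositions 1 and 2).
- For real $p$ with $5r+11\le p\le m-5r-12$ there can be $2^r$ local minima, separated as strongly as we please if large coefficients are allowed (Proposition 4).
- For integer $p$ with $9r+32\le p\le m-9r-32$ there can be $2^r$ local minima *even when all coefficients are integers bounded by an absolute constant* (Proposition 6).
- For $p=\gamma m$, with any fixed rational $0<\gamma<1$, it is NP-hard to compare $\min\Phi$ with an integer, or to locate a global minimizer to polynomially many digits (Proposition 7).
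- Nevertheless, for rational data and $p\le m$, the minimum *value* can be found with relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Proposition 8).

The last two statements distinguish (2) from the problems of [11], [13], whose optimum values are already hard to compute to polynomially many digits.

**2. Basic theorems.** The function $F=-\sum\log g_i$ has a positive definite Hessian, by b). For $\tau>0$ let $x(\tau)$ be the minimizer of $\tau f+F$. The curve $x(\tau)$ is the central path. Define

$$h(\tau)=\tau f(x(\tau))+F(x(\tau))-p\log\tau+p\log p-p .$$

For every $x\in\operatorname{Int}X$ and $\tau>0$ we have

$$\log\Phi(x)\le \tau f(x)+F(x)-p\log\tau+p\log p-p, \tag{3}$$

with equality when $\tau=p/f(x)$. Consequently $\log\Phi(x(\tau))\le h(\tau)$ and $\min\log\Phi=\min h$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $X$.

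**Proposition 1.** *The stationary points of $\Phi$ are the points $x(\tau)$ with $h'(\tau)=0$. For these, $\log\Phi(x(\tau))=h(\tau)$ and $p/f_{\max}\le\tau\le p/f_{\min}$. There are at most $2^m$ of them. In particular, every local minimum of $\Phi$ is strict.*

*Proof.* We have $\nabla\log\Phi=(p/f)\nabla f+\nabla F$ and $h'(\tau)=f(x(\tau))-p/\tau$. Together with (3), this gives the first two assertions. The function $h'$ is analytic and is negative for small $\tau$, so its zeros are isolated.

The complex affine space $\{u\mid\sum u_i\nabla g_i=\nabla f\}$ has dimension $m-n$. With $u$ in this space and $x\in\mathbb C^n$, the equations

$$p\,u_ig_i(x)=f(x),\qquad i=1,\dots,m,$$

are $m$ equations of degree at most two in $m$ unknowns. Each stationary point gives a solution. Nearby complex solutions satisfy $\tau\nabla f+\nabla F(x)=0$ with $\tau=p/f(x)$. By the implicit function theorem they have $x=x(\tau)$ and $h'(\tau)=0$, for the holomorphic continuations of these functions. Hence the solution is isolated, and Bézout's inequality bounds the number of such solutions by $2^m$. This proves Proposition 1.

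**Proposition 2.** *If $p\le1$ or $p\ge m-1$, then $\Phi$ has exactly one stationary point. For every $p$ with $1<p<m-1$, some problem (1) has two local minima.*

*Proof.* Let $x$ be stationary and $y\ne0$. Put $\xi_0=\nabla f\cdot y/f(x)$ and $\xi_i=\nabla g_i\cdot y/g_i(x)$, choosing the sign of $y$ so that $\xi_0\ge0$. Then $p\xi_0=\sum_{i\ge1}\xi_i$, and the second derivative of $\log\Phi$ along $y$ is $\sum_{i\ge1}\xi_i^2-p\xi_0^2$.

By b), some $\xi_i$ is negative. The Cauchy–Schwarz inequality applied to the positive ones gives $p^2\xi_0^2<(m-1)\sum_{i\ge1}\xi_i^2$. So the second derivative is positive when $p\ge m-1$. If $\xi_0>0$, then $f$ vanishes at $x-y/\xi_0$, so this point is outside $X$ and some $\xi_i>\xi_0$. So the second derivative is also positive when $p\le1$.

In both cases every stationary point is a local minimizer. By (3), every zero of $h'$ is then a strict local minimizer of $h$, and hence there is only one.

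For the last assertion take $n=1$, $f=x$, and the constraints $x-1\ge0$, $M-x\ge0$ and $m-2$ copies of $x+\sqrt M\ge0$. As $M\to\infty$, the quantity $x(\log\Phi)'$ tends to $p-1>0$ at $x=M^{1/4}$ and to $p-m+1<0$ at $x=M^{3/4}$. Since $\Phi$ is infinite at both ends of $X$, it has two local minima for large $M$. This proves Proposition 2.

**3. Quotients of barrier products.** Our examples join one polyhedron with the dual of another. Let

$$P=\{(\lambda,w)\mid s^P(\lambda,w)\ge0\},\qquad Q=\{(\lambda,w)\mid s^Q(\lambda,w)=\lambda a+Bw+b\ge0\}$$

be given by $l$ and $k$ affine constraints respectively, with $\lambda\in\mathbb R$. Denote by $P_\lambda,Q_\lambda$ their sections at fixed $\lambda$. Denote by $\Pi_P(\lambda),\Pi_Q(\lambda)$ the maxima of $\prod s_i^P$ and $\prod s^Q_i$ on these sections. We require:

(i) $P$ is bounded and has a strictly feasible point;

(ii) the sections $Q_\lambda$ are bounded, and $Q_\lambda$ has a strictly feasible point whenever $P_\lambda\ne\emptyset$;

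(iii) $a+B\bar w>0$ for some $\bar w$.

On the affine space of triples $(\lambda,w,u)$ with $a^Tu=1$ and $B^Tu=0$, consider the problem with $k+l$ constraints

$$\text{minimize } f=\lambda+b^Tu\quad\text{subject to}\quad s^P(\lambda,w)\ge0,\quad u\ge0. \tag{4}$$

In affine coordinates it has the form (1). Call $\lambda$ *admissible* if $P_\lambda$ has a strictly feasible point.

**Proposition 3.** *Problem (4) satisfies a)–c) with $\mu=0$. For $p=k$ and admissible $\lambda$, the minimum of $\Phi$ at level $\lambda$ is*

$$k^kR(\lambda),\qquad\text{where}\quad R(\lambda)=\Pi_Q(\lambda)/\Pi_P(\lambda).$$

*It is attained at a point where $u_is_i=f/k$ for all $i$, the $s_i$ being the values of $s_i^Q$ at the maximizer of their product on $Q_\lambda$.*

*Proof.* The feasible $u$ form a bounded set, because $u^T(a+B\bar w)=1$. For every $w'$ we have $f=u^Ts^Q(\lambda,w')$, so $f>0$ on $X$ by (ii).

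Let $s$ be as in the statement. The inequality of the arithmetic and geometric means gives

$$f^k\Big/\prod u_i\ \ge\ k^k\prod s_i=k^k\,\Pi_Q(\lambda),$$

with equality when $u$ is proportional to $v=(1/s_i)_i$. The optimality of $s$ means that $B^Tv=0$. Hence $a^Tv=(a+B\bar w)^Tv>0$, and $u=v/a^Tv$ is strictly feasible and gives equality. It remains to maximize $\prod s_i^P$ over $w$, which is independent of $u$. This proves Proposition 3.

The inequality used here is the one behind the primal-dual potential function [15]. We shall use Proposition 3 together with two remarks.

*Remark 1.* Let $\lambda_1<\lambda_0<\lambda_2$ be admissible, and let the minimum of $\Phi$ at level $\lambda_0$ be smaller than at the other two levels. Since $\Phi\to\infty$ at the boundary of $X$, its minimum over the slab $\lambda_1\le\lambda\le\lambda_2$ is attained strictly inside. That point is a local minimizer of $\Phi$.

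*Remark 2.* Adding the redundant constraint $f\ge0$ and raising $p$ by one leaves $\Phi$ unchanged. So does adding the constraint $1\ge0$ with $p$ kept fixed. Thus the examples (4), taken with exponents in $[k,k+1)$, provide examples for all $p,m$ with $k\le p\le m-l$.

**4. Deep local minima.** We first allow large coefficients. The recursion below is a rescaled form of the one in [1].

**Proposition 4.** *Let $r\ge1$ be an integer, let $p$ be real with $5r+11\le p\le m-5r-12$, and let $\varepsilon>0$. Then some problem (1) has $2^r$ local minimizers of $\Phi$ which are $\varepsilon$-separated.*

*Proof.* Let $M$ be large and $H=r+1$. Give both $P$ and $Q$ the constraints

$$0\le v_0\le\lambda,\qquad 0\le v_0'\le M+\lambda/M,$$

$$0\le v_j\le v_{j-1},\quad v_j\le v'_{j-1},\quad 0\le v_j'\le M^{-2^{-j}}(v_{j-1}+v'_{j-1}),\qquad j=1,\dots,H.$$

Add to $Q$ a second copy of $v_H'\ge0$ and the constraint $\lambda\ge0$. Add to $P$ a second copy of $v_H\ge0$ and the constraints $\lambda-1/2\ge0$ and $2-\lambda/M^2\ge0$. Then $k=5r+11$ and $l=5r+12$. Conditions (i)–(iii) are verified by taking the variables successively small and positive. By Remark 2 we may suppose that $p=k+\theta$ with $0\le\theta<1$.

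Let $\lambda=M^t$ with $0\le t\le2$. A bar will denote the maximum over the section, which is the same set for $P$ and $Q$. At the maximizer $w$ of a product of $k$ constraints we have $\sum s_i(w')/s_i(w)=k$ for every $w'$, and hence $s_i(w)\ge\bar s_i/k$. The same holds with $l$ in place of $k$. Therefore $R(\lambda)$ equals $\bar v_H'/\bar v_H$, up to factors bounded independently of $M$.

We have $b\ge0$, so $f\ge\lambda$ on $X$. We also have $a\ge0$, so the multiplier $u_i$ of the constraint $\lambda\ge0$ is at most $1$. Hence $f\le k\lambda$ at the point given by Proposition 3. It follows that the minimum of $\Phi$ at level $\lambda$ equals $\lambda^\theta\bar v_H'/\bar v_H$, again up to bounded factors.

The maxima satisfy

$$\bar v_j=\min(\bar v_{j-1},\bar v'_{j-1}),\qquad \bar v'_j=M^{-2^{-j}}(\bar v_{j-1}+\bar v'_{j-1}).$$

So as $M\to\infty$, $\log_M(\bar v_j'/\bar v_j)$ tends to $d_j(t)$, where $d_0=1-t$ and $d_j=|d_{j-1}|-2^{-j}$. By induction, $d_H$ equals $2^{-H}$ at the even multiples of $2^{-r}$ and $-2^{-H}$ at the odd ones.

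At each of the $2^r$ odd multiples in $[0,2]$, the level minimum of $\log\Phi$ is thus lower than at both neighbouring even multiples by at least $((1-\theta)2^{-r}-o(1))\log M$. Remark 1 gives a local minimizer in each of the corresponding slabs. A path joining two of them must leave both slabs, so they are $\varepsilon$-separated for large $M$. This proves Proposition 4.

**5. Obtaining squares from linear constraints.** To dispense with large coefficients, we make the maximizers of the products perform repeated squaring.

A *gate* with input $\alpha$, an affine function of $\lambda$ and of earlier variables, is a new variable $w$ with the three constraints

$$\lambda+w+\alpha\ge0,\qquad\lambda+w-\alpha\ge0,\qquad\lambda-2w\ge0 .$$

We write $\|\cdot\|$ for the maximum norm, and square vectors componentwise.

Let $L_1,\dots,L_H$ be matrices of compatible sizes, $L_1$ having two columns and each $L_j$ having first row $(1,0,\dots,0)$. Let $\ell_P,\ell_Q$ be row vectors with as many entries as $L_H$ has rows. Let $K\ge1$ bound the sum of the absolute values in every row and every column of all these. Choose $0<\delta\le1/100$, put $\beta=\delta/K$ and $\eta=\beta^2/4$, and choose an integer $J$ with

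$$2^J\ge2^{H+1}\log_2(1/\eta). \tag{5}$$

Both $P$ and $Q$ receive the constraint $\lambda\ge0$ and two systems of gates.

- *The circuit.* Put $w_0=(\lambda,\lambda-1)^T$. For $j=1,\dots,H$, let $w_j$ be a vector of gates with input vector $\alpha_j=\beta L_jw_{j-1}$.
- *The chain.* Put $y_0=(\lambda-1)/3$. For $j=1,\dots,J$, let $y_j$ be a gate with input $4y_{j-1}$.

The two polyhedra differ only in four last constraints:

$$P:\quad\lambda\pm\beta\ell_Pw_H\ge0,\quad\lambda\pm4y_J\ge0;\qquad\qquad Q:\quad\lambda\pm\beta\ell_Qw_H\ge0,\quad\lambda\pm y_J\ge0 .$$

Thus $k=l=5+3\cdot(\text{number of gates})$. The circuit will produce the oscillations of $R$. The chain will secure (i)–(iii) while hardly changing $R$.

For $\lambda>0$ we divide all variables and inputs by $\lambda$, keeping their names, and put $t=1-1/\lambda$. Then $w_0=(1,t)^T$ and $y_0=t/3$. Apart from $-3\log\lambda$, a gate contributes to the logarithmic barrier the term

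$$G(w,\alpha)=-\log D-\log(1-2w),\qquad D=(1+w)^2-\alpha^2,$$

defined for $|\alpha|-1<w<1/2$. Its derivatives are

$$G_w=\frac{2\,[\,3w(1+w)-\alpha^2\,]}{D\,(1-2w)},\qquad G_\alpha=\frac{2\alpha}{D}. \tag{6}$$

Let $\mathcal G$ be the sum of these terms over the gates of the circuit. For $|t|\le1$, the point with all gates zero lies in its domain. Hence $\mathcal G$ has a unique minimizer $w_1(t),\dots,w_H(t)$, which is continuous in $t$. Let $z_j$ be the first coordinate of $w_j(t)$, with $z_0=1$, and put $\hat w_j=w_j(t)/z_j$ when $z_j>0$.

**Proposition 5.** *The polyhedra $P,Q$ satisfy (i)–(iii). Every admissible $\lambda$ has $|t|<1$, and every $\lambda$ with $|t|\le1/4$ is admissible. If $|t|\le 1$ and*

$$z_{j-1}>0,\qquad\|L_j\hat w_{j-1}\|\le3, \tag{7}$$

*then $z_j>0$ and*

$$\|\hat w_j-(L_j\hat w_{j-1})^2\|\le200\,\delta^2. \tag{8}$$

*If $\lambda$ is admissible and (7) holds for $j=1,\dots,H$, then $\log R(\lambda)$ has the sign of*

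$$(1+\theta_P)(\ell_P\hat w_H)^2-(1+\theta_Q)(\ell_Q\hat w_H)^2+\theta_0, \tag{9}$$

*for some numbers with $|\theta_P|,|\theta_Q|\le5\delta^2$ and $\theta_0\ge0$, where moreover $\theta_0\le1/4$ if $|t|\le1/4$.*

*Proof. Step 1: feasibility.* Each gate lies between $-\lambda$ and $\lambda/2$ before scaling, so all sections are bounded. The section $\lambda=0$ is empty, since the first gate of the chain would force $y_0=0$.

In scaled variables the chain gives $|y_j|-\frac13\ge4(|y_{j-1}|-\frac13)$. On $P$ we have $|y_J|\le\frac14$, and therefore $|t|\le1-4^{-J-1}$. So $P$ is bounded. For $|t|\le1/4$, the point with all gates zero is strictly feasible for $P$.

For $|t|\le1$, set the gates of the circuit to zero and take $y_j=\frac13+5^{j-J-2}$ for $j\ge1$. This point satisfies all scaled constraints of $Q$ strictly, which gives (ii). The case $t=1$ corresponds to deleting the constant terms from the constraints, and gives (iii).

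*Step 2: the circuit.* All scaled variables have absolute value at most $1$, so $\|\alpha_j\|\le\delta\|w_{j-1}\|\le\delta$. We show by downward induction on $j$ that $\|w_j\|\le\delta$ at the minimizer of $\mathcal G$.

Let $w$ be a gate of layer $j$, with input $\alpha$. If $j=H$, stationarity gives $G_w=0$. If $j<H$, the gates of layer $j+1$ have $D\ge0.98$ by the induction hypothesis, and hence $|G_\alpha|\le3\delta\|w_j\|$. Stationarity and the bound on the columns of $L_{j+1}$ then give $|G_w|\le3\delta^2\|w_j\|$. Using (6), $D\le(1+w)^2$ and $(1+w)(1-2w)\le9/8$, we obtain in both cases

$$\Big|3w-\frac{\alpha^2}{1+w}\Big|\le2\delta^2\|w_j\| .$$

Since $\alpha^2/(1+w)\le|\alpha|\le\delta$, it follows that $\|w_j\|\le\delta$. This closes the induction.

Replacing $\alpha^2/(1+w)$ by $\alpha^2$ now costs at most $2\delta^2\|w_j\|$. Thus $\|3w_j-\alpha_j^2\|\le4\delta^2\|w_j\|$. In particular $\|w_j\|\le\|\alpha_j\|^2/2$, and

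$$\|3w_j-\alpha_j^2\|\le2\delta^2\|\alpha_j\|^2 .$$

Suppose (7) holds, and put $\hat\alpha=L_j\hat w_{j-1}$, whose first coordinate is $1$. Then $3w_j=\beta^2z_{j-1}^2(\hat\alpha^2+e)$ with $\|e\|\le18\delta^2$. This gives $z_j\ge\eta z_{j-1}^2$ and $\hat w_j-\hat\alpha^2=(e-e_1\hat\alpha^2)/(1+e_1)$, which proves (8). If (7) holds for all $j$, then $\eta z_H\ge\eta^{2^H}$, and (5) gives

$$2^{-2^J}\le\eta^{2^{H+1}}\le\beta^2z_H^2/4 . \tag{10}$$

*Step 3: the contribution of the circuit.* At fixed $\lambda$, the circuit and the chain have no variable in common, and the powers of $\lambda$ cancel in $R$. Hence $\log R=\Delta_1+\Delta_2$, where $\Delta_2$ comes from the chain and

$$\Delta_1=\min(\mathcal G+E_P)-\min(\mathcal G+E_Q),\qquad E_P=-\log\big(1-(\beta\ell_Pw_H)^2\big),$$

with $E_Q$ defined likewise. Put $A=\beta\ell_Pw_H(t)$, so that $|A|\le\delta$. Evaluation at the minimizer of $\mathcal G$ gives

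$$\min(\mathcal G+E_P)-\min\mathcal G\le-\log(1-A^2)\le(1+\delta^2)A^2 .$$

The terms $-\log(1-2w)$ make the Hessian of $\mathcal G$ at least $\frac49I$. The function $E_P$ is convex, and at the minimizer of $\mathcal G$ its gradient has Euclidean norm at most $2\delta|A|/(1-A^2)$. Therefore

$$\min(\mathcal G+E_P)-\min\mathcal G\ge A^2-\frac98\cdot\frac{4\delta^2A^2}{(1-A^2)^2}\ge(1-5\delta^2)A^2 .$$

The same bounds hold for $Q$. So $\Delta_1$ equals $\beta^2z_H^2$ times the first two terms of (9).

*Step 4: the contribution of the chain.* Since $1-16y_J^2\le1-y_J^2$, we have $\Delta_2\ge0$.

Let $|t|\le1/4$, and let $y$ maximize the product of the chain constraints of $Q$. The stationarity equation for $y_j$ says that $G_w(y_j,4y_{j-1})$, plus a term having the sign of $y_j$, is zero. That term comes from the next gate, or from $\lambda\pm y_J\geq 0$ when $j=J$. By (6),

$$y_j\,[\,3y_j(1+y_j)-16y_{j-1}^2\,]\le0 .$$

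This excludes $-1<y_j<0$, and gives $0\le\frac{16}3y_j\le(\frac{16}3y_{j-1})^2$. As $\frac{16}{3}|y_0|\le\frac12$, we obtain $\frac{16}3y_J\le2^{-2^J}$. So $y$ is also feasible for $P$, and

$$\Delta_2\le-\log(1-16y_J^2)\le2^{-2^J}.$$

By (10), the number $\theta_0=\Delta_2/(\beta^2z_H^2)$ has the required properties. This proves Proposition 5.

**6. Local minima with bounded coefficients.** We let the circuit iterate the map $\rho\mapsto4\rho^2-2$, which covers $[-1,1]$ twice with room to spare.

**Proposition 6.** *There is an absolute constant $c$ with the following property. For all integers $r\ge1$, $p$, $m$ with $9r+32\le p\le m-9r-32$, there is a problem (1) satisfying a)–c) with $\mu=0$, whose coefficients are integers of absolute value at most $c$, and for which $\Phi$ has at least $2^r$ strict local minima.*

*Proof.* In Section 5 take $H=r+1$ and

$$L_1=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad L_j=\begin{pmatrix}1&0\\-2&4\end{pmatrix}\ \ (j\ge2),\qquad\ell_P=(0,2),\qquad\ell_Q=(1,0).$$

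Take $K=6$ and $\delta=1/100$. Then $\beta=1/600$ and $1/\eta<2^{21}$, so $J=r+7$ satisfies (5). There are $3r+9$ gates, and $k=l=9r+32$. By Remark 2 it suffices to treat $p=k$.

Write $L_j\hat w_{j-1}=(1,\rho_j)^T$, so that $\rho_1=4t$. Call a closed interval in $[-\frac14,\frac14]$ *$j$-good* if

- on it, $z_0,\dots,z_{j-1}$ are positive and $|\rho_1|,\dots,|\rho_j|\le1$;
- $\rho_j$ equals $1$ at one end and $-1$ at the other.

The whole interval $[-\frac14,\frac14]$ is $1$-good. On a $j$-good interval with $j<H$, Proposition 5 shows that $z_j>0$, that $\rho_{j+1}$ is continuous, and that

$$|\rho_{j+1}-(4\rho_j^2-2)|\le0.08 .$$

Thus $\rho_{j+1}>1$ at both ends, while $\rho_{j+1}<-1$ at a zero of $\rho_j$. So the interval contains two disjoint $(j+1)$-good intervals. By induction there are $2^r$ disjoint $H$-good intervals.

On such an interval $\ell_Q\hat w_H=1$, and $|\ell_P\hat w_H-2\rho_H^2|\le0.04$ by (8). Hence (9) is positive at both ends and negative at a zero of $\rho_H$. Proposition 3 and Remark 1 give a local minimizer of $\Phi$ for each interval, and it is strict by Proposition 1.

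It remains to write (4) in coordinates. The multiplier of a constraint $\lambda-2w\ge0$ occurs in just one equation of $B^Tu=0$, namely that of the gate $w$, and has coefficient $-2$ there. The multiplier of $\lambda\ge0$ occurs only in $a^Tu=1$. We eliminate these multipliers and keep the others as coordinates.

Each row of $(a,B,b)$ has boundedly many nonzero entries, and these are bounded multiples of $1/600$. After the elimination, all coefficients are therefore bounded multiples of $1/1200$. Multiplying $f$ and all constraints by $1200$ changes $\Phi$ only by a constant factor. This proves Proposition 6.

Together with Proposition 1, this determines the order of growth.

**Corollary 1.** *Fix $0<\gamma<1$ and let $p=\lfloor\gamma m\rfloor$. As $m\to\infty$, the largest number of local minima of $\Phi$ over problems (1) satisfying a)–c) is $2^{\Theta(m)}$. This remains true when the coefficients are restricted to integers of absolute value at most $c$.*

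**7. On the complexity of global minimization.** We reduce from MAX CUT, which is NP-complete [5]. Encoding a combinatorial problem in one variable through Chebyshev polynomials is an idea we take from Perrucci and Sabia [14]. The distinction between nearly satisfying a condition and being near an exact solution was emphasized, for fixed points, by Etessami and Yannakakis [4].

**Proposition 7.** *Fix a rational $0<\gamma<1$, and consider problems (1) with rational data, satisfying a)–c), with $p=\gamma m$ an integer. It is NP-hard to decide whether $\min\Phi$ is smaller than a given integer. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a point within distance $\varepsilon$ of a global minimizer in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Take a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $1\le C\le|E|$. The question is whether some cut has at least $C$ edges. Let $N=2^\sigma$ be the least power of two with $N\ge27C$. With the Chebyshev polynomials $T_j(\cos\varphi)=\cos j\varphi$, put

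$$c_i(t)=T_{N^i}(t),\qquad S(t)=\sum_{\{i,j\}\in E}(c_i(t)-c_j(t))^2,\qquad|t|\le1 .$$

A convex function on the cube $[-1,1]^\nu$ attains its maximum at a vertex. So if there is no cut of size $C$, then $S\le4C-4$ throughout.

Suppose instead that $\chi\in\{0,1\}^\nu$ describes a cut of size at least $C$. Take $t=\cos\varphi$ with $\varphi=\pi/2+\pi\sum_i\chi_iN^{-i}$. Since $4$ divides $N$, both $|t|$ and all the differences $|c_i(t)-(-1)^{\chi_i}|$ are at most $\pi/(N-1)$. Hence

$$|t|\le1/4,\qquad S(t)\ge4C-8\pi C/(N-1)\ge4C-1 .$$

We next choose the $L_j$ so that the exact recursion $\omega_0=(1,t)^T$, $\omega_j=(L_j\omega_{j-1})^2$ computes $S$. Each of the first $\sigma\nu$ layers squares the number $1$, the current Chebyshev value $v$, and the numbers $1\pm c_i$ for every $c_i$ already obtained. Linear combinations of these squares give $1$, the next Chebyshev value $2v^2-1$, and

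$$c_i=\tfrac14\big((1+c_i)^2-(1-c_i)^2\big).$$

One more layer squares $1$ and the differences $c_i-c_j$ for $\{i,j\}\in E$. Thus $H=\sigma\nu+1$, and $\|L_j\omega_{j-1}\|\le2$ for all $j$. Let $\ell_P=(4C-2,0,\dots,0)$ and $\ell_Q=(0,1,\dots,1)$, so that $\ell_Q\omega_H=S(t)$.

The bound $K$ is polynomial in the size of the graph. Take $\delta=1/(100K(6K)^H)$ and the least $J$ satisfying (5). Problem (4) can then be written down in polynomial time. By Remark 2 we may pad it so that $p=\gamma m$, without changing $\Phi$.

Put $e_j=\|\hat w_j-\omega_j\|$, so that $e_0=0$. If $z_{j-1}>0$ and $Ke_{j-1}\le1$, then (7) holds, and (8) gives $e_j\le5Ke_{j-1}+200\delta^2$. By induction,

$$e_j\le200\delta^2(6K)^j\le1/(50K)$$

for all $j\le H$ and all $|t|\le1$. Therefore $\ell_P\hat w_H=4C-2$ and $|\ell_Q\hat w_H-S(t)|\le1/50$. Both $|\ell_P\hat w_H|$ and $|\ell_Q\hat w_H|$ are at most $5K$, so $\theta_P$ and $\theta_Q$ alter (9) by less than $1/100$. For admissible $\lambda$ we conclude that

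$$S(t)\le4C-3\ \Rightarrow\ R(\lambda)>1;\qquad\quad S(t)\ge4C-1,\ |t|\le\tfrac14\ \Rightarrow\ R(\lambda)<1 .$$

By Proposition 3, $\min\Phi<k^k$ if and only if there is a cut of size at least $C$.

When there is such a cut, every global minimizer has $R(\lambda)<1$, and hence $S(t)>4C-3$. We have $\lambda>1/2$ and $|T_j'|\le j^2$ on $[-1,1]$. So polynomially many digits of $\lambda$ suffice to compute a rational point of $[-1,1]^\nu$ at which $\sum_E(c_i-c_j)^2>4C-4$. Move its coordinates one at a time to $\pm1$ without decreasing this convex function. The result is a cut of size at least $C$, which can be checked. An algorithm as in the statement would therefore decide MAX CUT. This proves Proposition 7.

Finally we show that these difficulties cannot be seen in the values of $\Phi$ at polynomial precision.

**Proposition 8.** *Let $0<p\le m$, $0<\varepsilon\le1/2$ and $\kappa=f_{\max}/f_{\min}$. Every $\varepsilon$-separated family of local minimizers has*

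$$O\big((1+\sqrt m\log\kappa)\log(m/\varepsilon)\big)$$

*members. If the data and $p$ are rational, a point with $\Phi(x)\le(1+\varepsilon)\min\Phi$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Fix $\tau_0>0$ and $x_0=x(\tau_0)$. Write $g_i(x)=g_i(x_0)(1+\xi_i)$. The vector $\xi$ ranges over a subspace of $\mathbb R^m$, whose orthogonal projector we denote by $\operatorname{pr}$. The optimality of $x_0$ gives $\tau_0(f(x)-f(x_0))=\sum\xi_i$. So for $\tau=\tau_0(1+\zeta)$, the point $x(\tau)$ is characterized by

$$\xi=\operatorname{pr}\Big(\frac{\xi_i^2}{1+\xi_i}-\zeta\Big)_{i=1}^m .$$

Let $\zeta$ be complex, with $|\zeta|\le1/(6\sqrt m)$. The right side maps the complex Euclidean ball $\|\xi\|_2\le1/4$ into itself, because $\frac1{12}+\frac16=\frac14$. Its Lipschitz constant on this ball is at most $7/9$. The fixed point is therefore holomorphic in $\zeta$, and real for real $\zeta$. Up to an affine function of $\zeta$, the function $h(\tau_0(1+\zeta))$ equals

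$$\zeta\sum\xi_i+\sum\big(\xi_i-\log(1+\xi_i)\big)-p\log(1+\zeta),$$

whose modulus is at most $\frac1{24}+\frac1{16}+\frac{\sqrt m}5\le m$. By Cauchy's estimates, on the real interval $|\zeta|\le1/(30\sqrt m)$ the function $h$ differs from its Taylor polynomial of degree $d\ge1$ by at most $m5^{-d}$. The range $[p/f_{\max},p/f_{\min}]$ is covered by $O(1+\sqrt m\log\kappa)$ such intervals.

Choose $d=O(\log(m/\varepsilon))$ with $m5^{-d}<\varepsilon/2$. Let $x(\tau_1)$ and $x(\tau_2)$ be $\varepsilon$-separated minimizers with $\tau_1,\tau_2$ in one interval. Join them along the central path. By (3) and Proposition 1, $h$ exceeds both $h(\tau_1)$ and $h(\tau_2)$ by at least $\varepsilon$ somewhere between them. So the Taylor polynomial has a local maximum between them. Each interval thus contains at most $d$ members of the family, which proves the first assertion.

For rational data, $\log\kappa$ is polynomially bounded, and the intervals can be chosen with rational ends of polynomial length. For rational $\tau$, the convex function $\tau f+F$ can be minimized to any given number of digits in time polynomial in that number and in the length of the data [6], [12].

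On each interval, compute $h$ to within $5^{-d}$ at $d+1$ equally spaced nodes, and interpolate. The $j$-th Lagrange basis polynomial is bounded by $\binom dj$ on the interval, so the interpolant differs from $h$ by at most $3m(2/5)^d$. Take $d=O(\log(m/\varepsilon))$ large enough, and minimize the interpolants approximately by isolating the real roots of their derivatives [10]. This yields a rational $\tau$ with $h(\tau)\le\min h+\varepsilon/4$.

Now find $x$ which minimizes $\tau f+F$ to within $\varepsilon/4$. By (3), $\log\Phi(x)\le\min\log\Phi+\varepsilon/2$, and $e^{\varepsilon/2}\le1+\varepsilon$. This proves Proposition 8.

For $r$ proportional to $m$, Proposition 8 shows that the $2^r$ minima of Proposition 6 can be $\varepsilon$-separated only for doubly exponentially small $\varepsilon$. It also shows that, for fixed $\varepsilon$, the large coefficients of Proposition 4 cannot be avoided.

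**Final Conclusion.** In the notation of (2), for linear constraints, a bounded feasible set and $\mu<\mu^*$, uniqueness of the minimizer needs only $p\ge(m-1)q$. At any fixed fraction of this bound, $\Phi$ can have exponentially many local minima, even with bounded integer coefficients. For rational fractions it is NP-hard to locate the lowest minimum to polynomially many digits, although its value can be computed to that precision in polynomial time.

Our exponential bounds require both $p/q$ and $m-p/q$ to grow, and the examples with small coefficients require $p/q$ to be an integer. We do not know whether exponentially many minima can occur when $m-p/q$ stays bounded.
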